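# A note on maximizing a nondecreasing Gaussian entropy subject to a knapsack constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic polynomial-time algorithm with performance guarantee $19/27\approx0.704$ for maximizing $\ln\det C[S]$ subject to one knapsack constraint. Here $C$ is any rational positive definite matrix for which this set function is nondecreasing; its smallest eigenvalue may be less than one. If the curvature is at most a fixed $\kappa\in(0,1]$, the guarantee becomes $1-8\kappa/27$. On nondecreasing functions of this form, the greedy algorithm with any fixed depth of partial enumeration guarantees no more than $1-e^{-1}$.

*Keywords:* Maximum-entropy sampling; Submodular function; Knapsack constraint; Approximation algorithm

## 1. Introduction

Let $C$ be a rational positive definite matrix indexed by $I=\{1,\dots,n\}$, and let $C[S]$ be its principal submatrix on $S$. Given nonnegative integer costs $c_i$ and a nonnegative integer budget $B$, write $c(S)=\sum_{i\in S}c_i$. We study the problem

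$$\max_{S\subseteq I}\{f(S):c(S)\le B\},\qquad f(S)=\ln\det C[S], \tag{1}$$

where $f(\emptyset)=0$. The function $f$ is submodular, and $f(S)/2$ is the entropy of the coordinates $S$ of a Gaussian vector with covariance $C/(2\pi e)$ (see [8,10]). Put $P=C^{-1}$. Since $f(I)-f(I\setminus\{i\})=-\ln P_{ii}$, the function $f$ is nondecreasing exactly when

$$P_{ii}\le1\quad\text{for all } i\in I. \tag{2}$$

We assume (2) throughout. We say that $f$ has *curvature at most* $\kappa$ if $f(I)-f(I\setminus\{i\})\ge(1-\kappa)f(\{i\})$ for all $i$. Under (2), this always holds with $\kappa=1$.

Sviridenko [20], building on Sahni [17] and Khuller et al. [7], proves that partial enumeration followed by the greedy algorithm has performance guarantee $1-e^{-1}$ for every nonnegative nondecreasing submodular objective. Faster algorithms with this guarantee appear in [4,6,9]. His note names two examples of such objectives. For the first, maximum coverage, the constant is optimal unless P = NP [3]. The second is entropy. We ask whether the constant is also optimal for the class of all nondecreasing entropies.

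The best guarantee for (1) that we know of in the literature is $1-e^{-1}$, even for unit costs; see [15,19,24]. For bounded curvature, Sviridenko et al. [21] obtain $1-\kappa/e-\varepsilon$ under a matroid constraint, and Yoshida [22] obtains it under a knapsack constraint. Ohsaka [15] rules out a polynomial-time approximation scheme unless P = NP. For unit costs, Nikolov [13] approximates $f$ within an additive error $B$ (see also [11]), which gives no ratio when the optimum is below $B$.

Work on the nondecreasing case usually assumes that all eigenvalues of $C$ are at least one [15,19]. Then $C$ minus the identity is the Gram matrix of some vectors, and $f$ has a familiar concave extension. Condition (2) is much weaker. For instance, it allows $f$ to approximate, up to scale, any weighted vertex coverage function of a graph (Section 3).

In this note, we obtain the guarantee $19/27$ under (2) alone, and $1-8\kappa/27$ for curvature at most a fixed $\kappa$. The main ingredient is Lemma 1. For every product distribution, it gives an affine function that dominates $\frac{19}{27}f$ and whose exponential moment is at most that of $f$. The second ingredient is a rounding method for knapsack constraints that loses essentially the value of one element. We do not claim that $19/27$ is optimal.

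Several tools are borrowed. The enumeration is that of [7,17,20], and the separation of the linear part of $f$ follows [21]. Our potential is the logarithm of a capacity in the sense of Gurvits [5]; capacities are used for determinant maximization in [2,14]. Our rounding is a variant of pipage rounding [1]. Related sparsity and rounding arguments for determinants under matroid constraints appear in [12,23].

## 2. Algorithm and its analysis

Fix $\kappa\in(0,1]$, and put $\eta=8/27$ and $r=\lceil4/\kappa\rceil$. For general nondecreasing $f$, take $\kappa=1$ and $r=4$.

The first phase records all feasible sets with fewer than $r$ elements. The second phase considers every feasible set $Y$ with $r$ elements, and defines

$$g(S)=f(Y\cup S)-f(Y),\qquad J=\{i\notin Y: c_i\le B-c(Y),\ g(\{i\})\le f(Y)/r\}.$$

On subsets of $J$, the function $g$ is nondecreasing, and it is the log-determinant function of a rational Schur complement of $C$. We apply the procedure below to $g$, with ground set $J$ and budget $b=B-c(Y)+1/2$, and record the union of $Y$ and the returned set. The algorithm outputs the best recorded set.

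To save notation, we describe the procedure for $f$ and $I$, with a budget $b>0$ such that all $c_i\le b$. We write $\mathrm{Id}$ for the identity matrix. For $x\in[0,1]^n$, the random set $R(x)$ contains each $i$ independently with probability $x_i$. For $q\in(0,1)^n$, define

$$D=\operatorname{diag}\Big(\frac{q_i}{1-q_i}\Big),\quad A=D^{-1/2}PD^{-1/2},\quad a_i=A_{ii},\quad k_i=\big((\mathrm{Id}+A)^{-1}\big)_{ii},$$

$$\ell_i=\ln\frac{k_i(1+a_i)}{P_{ii}}. \tag{3}$$

Let $v=\max_i f(\{i\})$. If $I$ is empty or $v=0$, the procedure returns $\emptyset$. Otherwise it chooses a rational $\delta\in[v/60,v/30]$ and performs four steps.

*Step 1.* Let $N=120n^2$ and $w_i=\lfloor Nc_i/b\rfloor+1$. If $w(I)\le N$, return $I$. Otherwise put $M=N+1/2$, $\gamma=1/(2w(I))$, and

$$X=\{x\in[\gamma,1-\gamma]^n:w\cdot x=M\}.$$

For $x\in[0,1]^n$ and $\lambda\in\mathbb R$, define

$$F(x,\lambda)=\ln \mathbb E\,e^{f(R(x))+\lambda(M-w(R(x)))},\qquad \Phi(x)=\inf_{\lambda}F(x,\lambda).$$

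*Step 2.* Let $T=(180n)^2$ and $\tau=1/(21600n\delta)$. For $t=1,\dots,T$, do the following.

- Let $x^t$ be the point of $X$ nearest to $\tau(h^1+\dots+h^{t-1})$.
- Find $\lambda_t$ with $F(x^t,\lambda_t)\le\Phi(x^t)+\delta$.
- Define $q$ by $q_i/(1-q_i)=e^{-\lambda_tw_i}x^t_i/(1-x^t_i)$. Let $h^t_i$ be an integer multiple of $\delta/n$ within $\delta/n$ of the number $\ell_i$ in (3).

Let $x$ be the point $x^t$ with the largest value of $F(x^t,\lambda_t)$.

*Step 3.* While $x$ has at least three fractional coordinates, choose three. Change only these, so that at least one becomes integral and $\Phi(x)$ decreases by at most $\delta/n$.

*Step 4.* Let $U=\{i:x_i=1\}$. If some fractional coordinate $i$ satisfies $w(U)+w_i\le N$, return $U\cup\{i\}$. Otherwise return $U$.

The analysis uses three known facts. First, if $A$ is positive definite, $\chi$ is concave on $(0,\infty)$, and $I_1,\dots,I_m$ partition the index set, then

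$$\operatorname{tr}\chi(A)\le\sum_{j=1}^m\operatorname{tr}\chi(A[I_j]). \tag{4}$$

To see this, sum Jensen's inequality $u^{\mathsf T}\chi(A)u\le\chi(u^{\mathsf T}Au)$ over an orthonormal basis of eigenvectors of the diagonal blocks. Second, for any vectors $h^t$, the points $x^t$ defined as in Step 2 satisfy, for every $y\in X$,

$$\sum_{t=1}^T h^t\cdot(y-x^t)\le\frac{\|y\|^2}{2\tau}+\tau\sum_{t=1}^T\|h^t\|^2 \tag{5}$$

(see [18, Theorem 2.11]). Third, a first-order sentence over the reals with a fixed number of variables can be decided in time polynomial in its length and in the degrees of its polynomials [16].

Define $f_0(S)=f(S)+\sum_{i\in S}\ln P_{ii}$. Submodularity and (2) give $0\le f_0\le f$. For an affine function $\ell$, we write $\ell(S)$ for its value at the incidence vector of $S$.

**Lemma 1.** *For every $q\in(0,1)^n$ there is a number $\ell_0$ such that $\ell(x)=\ell_0+\sum_i\ell_ix_i$, with the slopes (3), satisfies*

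(a) *$\ell(S)\ge f(S)-\eta f_0(S)$ for all $S\subseteq I$;*

(b) *$\mathbb E\,e^{\ell(R(q))}\le\mathbb E\,e^{f(R(q))}$;*

(c) *$0\le\ell_i\le f(\{i\})$ for all $i\in I$.*

**Proof.** For a function $\chi$ on $(0,\infty)$, put

$$G_\chi(S)=\operatorname{tr}\chi(A[I\setminus S])+\sum_{i\in S}\chi(a_i)-\operatorname{tr}\chi(A).$$

This expression is linear in $\chi$. If $\chi$ is concave, then (4), applied to $A$ and to $A[I\setminus S]$, gives

$$0\le G_\chi(S)\le G_\chi(I). \tag{6}$$

Jacobi's identity says that $\det H[I\setminus S]=\det H\cdot\det (H^{-1})[S]$ for invertible $H$. We have $A^{-1}=D^{1/2}CD^{1/2}$ and $a_i=P_{ii}/D_{ii}$. Thus the identity with $H=A$ yields

$$G_{\ln s}(S)=f_0(S).$$

With $H=\mathrm{Id}+A$, followed by Hadamard's inequality, it yields

$$G_{\ln(1+s)}(S)\le\sum_{i\in S}\ln\big(k_i(1+a_i)\big). \tag{7}$$

Now consider the functions

$$\varphi(s)=\ln\Big(1+\frac1s\Big)-\frac1{1+s},\qquad \psi(s)=\eta\ln s+\frac1{1+s}.$$

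The function $\varphi$ is convex, since $\varphi'(s)=-1/(s(1+s)^2)$ is increasing. The function $\psi$ is concave, since $s^2\psi''(s)=2s^2/(1+s)^3-\eta$ and the maximum of $2s^2/(1+s)^3$ is $8/27$, attained at $s=2$. Moreover,

$$(1-\eta)\ln s=\ln(1+s)-\varphi(s)-\psi(s).$$

Set $\ell_0=G_{-\varphi}(I)=\operatorname{tr}\varphi(A)-\sum_i\varphi(a_i)$. Applying (7) to the first term on the right and (6) to the other two, we get

$$(1-\eta)f_0(S)\le\ell_0+\sum_{i\in S}\ln\big(k_i(1+a_i)\big)=\ell(S)+\sum_{i\in S}\ln P_{ii}.$$

This is (a).

For (b), let $Z=\prod_i(1-q_i)$. Expanding a determinant in principal minors gives

$$\ln\big(Z^{-1}\,\mathbb E\,e^{f(R(q))}\big)=\ln\det(\mathrm{Id}+DC)=\ln\det(\mathrm{Id}+A^{-1})=\operatorname{tr}\varphi(A)+\sum_ik_i.$$

On the other hand, $D_{ii}e^{\ell_i}=k_i(1+a_i)/a_i$, and so

$$\begin{aligned}
\ln\big(Z^{-1}\,\mathbb E\,e^{\ell(R(q))}\big)&=\ell_0+\sum_i\Big[\ln\Big(1+\frac1{a_i}\Big)+\ln\Big(1+k_i-\frac1{1+a_i}\Big)\Big]\\
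&\le\ell_0+\sum_i\big(\varphi(a_i)+k_i\big)=\operatorname{tr}\varphi(A)+\sum_ik_i.
\end{aligned}$$

For (c), let $A'=A[I\setminus\{i\}]$, and let $u$ be the $i$th column of $A$ without its diagonal entry. Put $\sigma=u^{\mathsf T}(\mathrm{Id}+A')^{-1}u$ and $\sigma'=u^{\mathsf T}(A')^{-1}u$. Then $0\le\sigma\le\sigma'<a_i$, and

$$1\le k_i(1+a_i)=\frac{1+a_i}{1+a_i-\sigma}\le\frac{a_i}{a_i-\sigma'}=P_{ii}C_{ii}.$$

Together with (2), this proves (c). ∎

The next lemma justifies Step 3. For $z=e^{-\lambda}$, let $\Delta=\operatorname{diag}(x_iz^{w_i})$ and

$$H=\mathrm{Id}-\operatorname{diag}(x)+\Delta^{1/2}C\Delta^{1/2}.$$

The matrix $H$ is positive definite, and expansion in principal minors gives

$$e^{F(x,\lambda)}=z^{-M}\det H=z^{-M}\det\big(\mathrm{Id}-\operatorname{diag}(x)+\Delta C\big). \tag{8}$$

**Lemma 2.** *Suppose that $\Phi(x)>-\infty$. Let $Q$ be the cube obtained by letting three coordinates of $x$ range over $[0,1]$. Then the supremum of $\Phi$ on the boundary of $Q$ is at least $\Phi(x)$.*

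**Proof.** Subscripts of $F$ denote partial derivatives. Since $e^F$ is affine in each coordinate of $x$, we have $F_{ii}=-F_i^2$. For $i\ne j$ and $\alpha,\beta\in\{0,1\}$, let $p_{\alpha\beta}$ be the value of $e^F$ at $x_i=\alpha$, $x_j=\beta$. Differentiation gives

$$F_{ij}=e^{-2F}(p_{00}p_{11}-p_{01}p_{10}).$$

Take $H$ in (8) at $x_i=x_j=1$. Setting either coordinate to zero deletes the corresponding row and column from its determinant. Hence submodularity of $S\mapsto\ln\det H[S]$ shows that $F_{ij}\le0$.

Fix $0<\varepsilon<1/2$. The function $\Phi$ is upper semicontinuous, so $\Phi(y)+\varepsilon\|y\|^2$ attains its maximum on $Q$ at some point $y$. Suppose that $y$ is interior. Since $\Phi(y)$ is finite and $M$ is not an integer, $w(R(y))$ takes values on both sides of $M$ with positive probability. Thus $F(y,\lambda)\to\infty$ as $|\lambda|\to\infty$, and $F_{\lambda\lambda}>0$.

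By the implicit function theorem, $\Phi$ is smooth near $y$ in $Q$. At the minimizing $\lambda$, its gradient has entries $F_i$, and its Hessian has entries $F_{ij}-F_{i\lambda}F_{j\lambda}/F_{\lambda\lambda}$. Stationarity gives $|F_i|\le2\varepsilon$ for the three free coordinates.

Two of these coordinates, say $i$ and $j$, satisfy $F_{i\lambda}F_{j\lambda}\ge0$. So there is a nonzero vector $u$ supported on $\{i,j\}$ with $u_iu_j\le0$ and $u_iF_{i\lambda}+u_jF_{j\lambda}=0$. The second derivative of $\Phi+\varepsilon\|\cdot\|^2$ along $u$ equals

$$-F_i^2u_i^2-F_j^2u_j^2+2F_{ij}u_iu_j+2\varepsilon\|u\|^2\ge(2\varepsilon-4\varepsilon^2)\|u\|^2>0.$$

This contradicts maximality. Therefore $y$ is on the boundary, and $\Phi(y)\ge\Phi(x)-3\varepsilon$. Now let $\varepsilon\to0$. ∎

**Lemma 3.** *The procedure runs in polynomial time. It returns a set $S$ with $c(S)\le b$ such that, for every $O$ with $c(O)\le b$,*

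$$f(S)\ge f(O)-\eta f_0(O)-\tfrac76v.$$

**Proof.** By the choice of $w$, the inequality $w(S)\le N$ implies $c(S)\le b$. Also, $w(O)\le N+n$. The claim is clear if the procedure stops before Step 2, so assume that $w(I)\ge N+1$.

Put $\theta=(1-2\gamma)N/(N+n)$. The vector equal to $\gamma+\theta$ on $O$ and to $\gamma$ elsewhere lies in $[\gamma,1-\gamma]^n$ and has weight at most $M$. The constant vector $1-\gamma$ has weight at least $M$. Hence there is $y\in X$ with $y_i\ge\theta$ for all $i\in O$.

Let $\ell^t$ be the affine function given by Lemma 1 in iteration $t$ of Step 2. Since $1-\theta\le2n/N$, parts (a) and (c) give

$$\ell^t(y)\ge\ell^t(O)-2n^2v/N\ge f(O)-\eta f_0(O)-\delta. \tag{9}$$

The distribution of $R(q)$ in iteration $t$ is that of $R(x^t)$ reweighted by $e^{-\lambda_tw(\cdot)}$. Part (b) and Jensen's inequality therefore imply

$$F(x^t,\lambda_t)\ge\ln\mathbb E\,e^{\ell^t(R(x^t))+\lambda_t(M-w(R(x^t)))}\ge\ell^t(x^t), \tag{10}$$

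where we used $w\cdot x^t=M$.

We have $|h^t_i|\le2v\le120\delta$. So the right-hand side of (5) is at most $T\delta/3+2T\delta/3=T\delta$. Replacing $h^t$ by the slopes of $\ell^t$ changes each term on the left by at most $\delta$. Consequently,

$$\frac1T\sum_t\ell^t(x^t)\ge\frac1T\sum_t\ell^t(y)-2\delta.$$

Combining this with (9), (10) and the choice of $\lambda_t$, we see that Step 2 ends with $\Phi(x)\ge f(O)-\eta f_0(O)-4\delta$. Step 3 has at most $n$ iterations, so after it

$$\Phi(x)\ge f(O)-\eta f_0(O)-5\delta. \tag{11}$$

Consider Step 4, and let $V$ be the set of fractional coordinates, so that $|V|\le2$. We must have $w(U)\le N$, since otherwise letting $\lambda\to\infty$ gives $\Phi(x)=-\infty$. Thus the returned set $S$ is feasible.

If $S=U\cup\{i\}$, then

$$\Phi(x)\le F(x,0)\le f(U\cup V)\le f(S)+v.$$

If $S=U$, then $w_i>M-w(U)$ for every $i\in V$. Take $\lambda=v/(M-w(U))$. For every $V'\subseteq V$,

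$$f(U\cup V')+\lambda\big(M-w(U\cup V')\big)\le f(U)+v|V'|+v-\lambda w(V')\le f(U)+v.$$

So $\Phi(x)\le f(S)+v$ in this case too. Since $5\delta\le v/6$, inequality (11) proves the stated bound.

It remains to implement Steps 2 and 3. The weights $w_i$ are polynomially bounded. Since $v$ is the logarithm of a rational number greater than one, both $v$ and $\ln(1/\delta)$ are bounded above by a polynomial in the input size.

In Step 2, each $x^t$ is the projection of a rational vector of polynomial size and can be computed exactly. For $x\in X$, the function $F(x,\cdot)$ is convex and $w(I)$-Lipschitz. It satisfies $F(x,0)\le nv$ and $F(x,\lambda)\ge|\lambda|/2+n\ln\gamma$, the latter by considering the outcomes $\emptyset$ and $I$. Thus bisection, using (8), finds a suitable rational $z=e^{-\lambda_t}$ of polynomial size. The slopes (3) are then logarithms of rational numbers, and $e^{2F(x^t,\lambda_t)}$ is rational.

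In Step 3, formula (8) shows that $e^{2\Phi(x)}\ge\xi$ is equivalent to

$$\det\big(\mathrm{Id}-\operatorname{diag}(x)+\Delta C\big)^2\ge\xi z^{2N+1}\quad\text{for all }z>0.$$

The left-hand side is a polynomial of polynomially bounded degree in $z$ and the three chosen coordinates. Its coefficients can be found by interpolation. By [16], we can therefore decide in polynomial time whether a given rational rectangle in a facet of $Q$ contains a point with $e^{2\Phi}\ge\xi$.

The supremum of $\Phi$ on the boundary of $Q$ lies in $[-5\delta,nv]$, by Lemma 2 and the bounds above with $O=\emptyset$. Binary search, first on $\xi$ and then on the coordinates, finds a dyadic square of side $2^{-m}$ in a facet that contains a point $x'$ with $\Phi(x')\ge\Phi(x)-\delta/(2n)$. Let $x''$ be the corner of this square nearest to the centre of the facet. In both free coordinates,

$$x''_i\ge(1-2^{1-m})x'_i,\qquad 1-x''_i\ge(1-2^{1-m})(1-x'_i).$$

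Hence $\Phi(x'')\ge\Phi(x')+2\ln(1-2^{1-m})$. A polynomially bounded $m$, the same in all iterations, makes this further loss at most $\delta/(2n)$. We replace $x$ by $x''$. ∎

**Theorem 1.** *Fix $\kappa\in(0,1]$. The algorithm above is deterministic and runs in polynomial time. On instances of (1) that satisfy (2) and have curvature at most $\kappa$, it has performance guarantee $1-8\kappa/27$. In particular, with $\kappa=1$, it has performance guarantee $19/27$ on all instances that satisfy (2).*

**Proof.** There are $O(n^r)$ enumerated sets, and the test defining $J$ compares powers of rational determinants. The time bound therefore follows from Lemma 3.

Let $S^*$ be an optimal solution. If $|S^*|<r$, it is recorded in the first phase. Otherwise, as in [20], build an $r$-element set $Y\subseteq S^*$ by repeatedly adding the element of $S^*$ with the largest marginal value. For $i\in S^*\setminus Y$, submodularity shows that $g(\{i\})$ is at most each of the $r$ increments that sum to $f(Y)$. Hence $O=S^*\setminus Y$ is contained in $J$, and it fits the budget $b$.

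For $i\in J$, submodularity and the curvature bound give

$$g(J)-g(J\setminus\{i\})\ge f(I)-f(I\setminus\{i\})\ge(1-\kappa)g(\{i\}).$$

The analogue of $f_0$ for the function $g$ thus satisfies

$$g_0(O)=g(O)-\sum_{i\in O}\big(g(J)-g(J\setminus\{i\})\big)\le\kappa g(O).$$

Let $S$ be the set returned by the procedure for this $Y$. Costs are integers, so $Y\cup S$ is feasible. Applying Lemma 3 with $v\le f(Y)/r$, we obtain

$$\begin{aligned}
f(Y\cup S)&\ge f(Y)+(1-\eta\kappa)\big(f(S^*)-f(Y)\big)-\frac{7f(Y)}{6r}\\
&=(1-\eta\kappa)f(S^*)+\Big(\eta\kappa-\frac7{6r}\Big)f(Y).
\end{aligned}$$

The last term is nonnegative, because $7/(6r)\le7\kappa/24<8\kappa/27$. ∎

## 3. Two examples

The first example shows that the improvement cannot be obtained by a better analysis of the algorithm in [20].

**Proposition 1.** *For every fixed $r$, the greedy algorithm started from all sets of at most $r$ elements has performance guarantee at most $1-e^{-1}$ on instances of (1) satisfying (2), even with unit costs.*

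**Proof.** Take a graph on $I$ with nonnegative weights on its edges and loops. Let $\operatorname{cov}(S)$ be the total weight of those that meet $S$. Let $W$ be the symmetric matrix with zero diagonal whose entries are the square roots of the edge weights. Let $L$ be the diagonal matrix of loop weights. For small $\varepsilon>0$, the matrix $P=\mathrm{Id}+\varepsilon W-\varepsilon^2L$ is positive definite and satisfies (2). With $C=P^{-1}$,

$$f(S)=\ln\det P[I\setminus S]-\ln\det P=\varepsilon^2\operatorname{cov}(S)+O(\varepsilon^3). \tag{12}$$

Let $k\ge r+3$, $B=k$ and $\rho=1/(k-r-1)$. Take vertices $o_1,\dots,o_k,u_1,\dots,u_k$. Give every edge $u_to_j$ the weight $\rho(1-\rho)^{t-1}$, and give every $o_j$ a loop of weight $(1-\rho)^k$. The vertices $o_j$ together cover weight $k$.

Suppose that the current set has fewer than $k$ vertices, at most $r$ of them among the $o_j$. Let $u_t$ be the first missing vertex among $u_1,\dots,u_k$. Its gain is at least $(k-r)\rho(1-\rho)^{t-1}$, which exceeds $(1-\rho)^{t-1}$. The gain of any $o_j$ is at most $(1-\rho)^{t-1}$. So the greedy algorithm never adds a vertex $o_j$, and it covers weight at most

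$$r+k\big(1-(1-\rho)^k\big)=\big(1-e^{-1}+o(1)\big)k\qquad(k\to\infty).$$

These comparisons of gains are strict. By (12), they persist for $f$ when $\varepsilon$ is a small rational number and $W$ is replaced by a sufficiently close rational matrix with zero diagonal. ∎

The second example limits our method. Let $n=2$, $P_{11}=P_{22}=1$, $P_{12}=\varepsilon$ and $q=(1/2,1/2)$. Then $f=f_0$ takes the value $a=-\ln(1-\varepsilon^2)$ on every nonempty set. Any affine function $\ell\ge(1-\eta')f$ satisfies

$$\ln\mathbb E\,e^{\ell(R(q))}\ge\tfrac12\big(\ell(\{1\})+\ell(\{2\})\big)\ge(1-\eta')a,$$

whereas $\ln\mathbb E\,e^{f(R(q))}=3a/4+O(a^2)$. Thus no choice of slopes makes parts (a) and (b) of Lemma 1 hold with a constant below $1/4$ in place of $8/27$. The corresponding ratio $3/4$ is the one that pipage rounding attains for vertex coverage [1]. We do not know whether it can be attained for problem (1).

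## References

[1] A.A. Ageev, M.I. Sviridenko, Pipage rounding: a new method of constructing algorithms with proven performance guarantee, *J. Comb. Optim.* 8 (2004) 307–328.

[2] N. Anari, S. Oveis Gharan, A generalization of permanent inequalities and applications in counting and optimization, *Proc. STOC*, 2017.

[3] U. Feige, A threshold of ln n for approximating set cover, *J. ACM* 45 (1998) 634–652.

[4] M. Feldman, Z. Nutov, E. Shoham, Practical budgeted submodular maximization, *Algorithmica* 85 (2023) 1332–1371.

[5] L. Gurvits, Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all, *Electron. J. Combin.* 15 (2008) R66.

[6] Z. Jiang, S. Chen, H. Zhang, W. Yang, S. Chen, Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization, arXiv:2612.21633, 2026.

[7] S. Khuller, A. Moss, J. Naor, The budgeted maximum coverage problem, *Inform. Process. Lett.* 70 (1999) 39–45.

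[8] C.-W. Ko, J. Lee, M. Queyranne, An exact algorithm for maximum entropy sampling, *Oper. Res.* 43 (1995) 684–691.

[9] A. Kulik, R. Schwartz, H. Shachnai, A refined analysis of submodular greedy, *Oper. Res. Lett.* 49 (2021) 507–514.

[10] J. Lee, Constrained maximum-entropy sampling, *Oper. Res.* 46 (1998) 655–664.

[11] Y. Li, The augmented factorization bound for maximum-entropy sampling, arXiv:2410.10078, 2024.

[12] V. Madan, A. Nikolov, M. Singh, U. Tantipongpipat, Maximizing determinants under matroid constraints, *Proc. FOCS*, 2020.

[13] A. Nikolov, Randomized rounding for the largest simplex problem, *Proc. STOC*, 2015.

[14] A. Nikolov, M. Singh, Maximizing determinants under partition constraints, *Proc. STOC*, 2016.

[15] N. Ohsaka, Some inapproximability results of MAP inference and exponentiated determinantal point processes, *J. Artificial Intelligence Res.* 73 (2022) 709–735.

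[16] J. Renegar, On the computational complexity and geometry of the first-order theory of the reals, Parts I–III, *J. Symbolic Comput.* 13 (1992) 255–352.

[17] S. Sahni, Approximate algorithms for the 0/1 knapsack problem, *J. ACM* 22 (1975) 115–124.

[18] S. Shalev-Shwartz, Online learning and online convex optimization, *Found. Trends Mach. Learn.* 4 (2012) 107–194.

[19] D. Sharma, A. Kapoor, A. Deshpande, On greedy maximization of entropy, *Proc. ICML*, 2015.

[20] M. Sviridenko, A note on maximizing a submodular set function subject to a knapsack constraint, *Oper. Res. Lett.* 32 (2004) 41–43.

[21] M. Sviridenko, J. Vondrák, J. Ward, Optimal approximation for submodular and supermodular optimization with bounded curvature, *Math. Oper. Res.* 42 (2017) 1197–1218.

[22] Y. Yoshida, Maximizing a monotone submodular function with a bounded curvature under a knapsack constraint, *SIAM J. Discrete Math.* 33 (2019) 1452–1471.

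[23] Iterative rounding for determinant maximization and real stable polynomials, arXiv:2612.11506, 2026.

[24] Certifiably optimal D-optimal design via submodular branch-and-bound, arXiv:2612.12148, 2026.
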